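# The Bayes-Optimal Learning Curves of Masked and Next-Token Prediction on Potts Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact analyses of masked self-supervised learning describe particular estimators, and leave open how much better another learner could do. We settle this question for discrete sequences drawn from a high-temperature Potts model with random dense couplings, when the number of sequences is proportional to their length. We compute the smallest test cross-entropy that any algorithm can reach, both for masked-token and for next-token prediction. Both limits are explicit functionals of the spectrum of the couplings. For masked prediction, the optimum is attained by one linear layer and a softmax, with weights obtained from one eigendecomposition of the sample covariance. We also determine the optimal error for recovering the couplings, and show that masked ridge regression is optimal precisely when the coupling spectrum is a Marchenko–Pastur law. The results cover the Sherrington–Kirkpatrick model in its entire high-temperature phase. The proof shows that the posterior of the couplings acquires a rotational symmetry that neither the tokens nor the likelihood possess.

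## 1 Introduction

In masked language modeling (MLM), a network learns to restore hidden tokens from the visible ones. Potts models are a natural testing ground for its theory. Their tokens are discrete, and Rende et al. (2024) showed that training one layer of factored attention by MLM amounts to solving an inverse Potts problem by pseudo-likelihood.

Wortsman et al. (2026) asked how many samples MLM needs in order to generalize, and how the answer depends on the correlations between tokens. They gave sharp answers for ridge regression on real-valued tokens, with the number of samples $n$ proportional to the sequence length $d$. The learning curve of one estimator, however, only bounds from above the amount of data that the task requires. This leaves the underlying question: *what is the smallest loss that any learner can reach from $n$ sequences, and which predictor reaches it?*

For Potts data this is an inference problem with order $d^2$ unknowns and only order $d$ samples. The likelihood contains a partition function, and it does not split over the rows of the coupling matrix. It is also not rotationally invariant, which is the property behind the known exact solutions of matrix inference problems of this size.

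We answer the question for orthogonally invariant, strongly log-concave laws of the couplings at high temperature. **Our main contributions** are the following.

- **Optimal masked loss:** We compute the limit of the smallest test cross-entropy over all algorithms. It is the conditional entropy of one token observed in Gaussian noise, at an explicit signal-to-noise ratio (Theorem 1).

- **An optimal one-layer predictor:** The Bayes predictor asymptotically coincides with a softmax of a linear function of the visible tokens. The weights are a nonlinear shrinkage of the inverse sample covariance. No deeper architecture or other training objective improves on it.

- **Optimal next-token loss and coupling recovery:** The same spectral filter gives the optimal autoregressive loss (Theorem 2). A second filter gives the minimum mean-square error for the couplings (Theorem 3).

- **Spin glasses and ridge regression:** For the Sherrington–Kirkpatrick (SK) model at every inverse temperature $\beta<1$, the optimal filter is a root of a cubic equation. The ridge estimator of Wortsman et al. is optimal for Marchenko–Pastur spectra and for no others.

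**Further Related Works:** Bachschmid-Romano and Opper (2017), Berg (2017) and Abbara et al. (2020) derived learning curves for the inverse Ising problem in the proportional regime by the replica method. They treat estimators that fit each row of the coupling matrix separately, and the first two optimize the loss within that class. Guarantees such as those of Chandrasekaran and Klivans (2025) also cover low temperatures, but do not give exact errors. Recent solvable models concern masked autoencoders on spiked data (Medina Moreira et al., 2026), masked diffusion on unstructured patterns (Elgorni and Lucibello, 2026), next-token prediction (An and Huang, 2026) and spherical Boltzmann machines (Tulinski et al., 2026). To our knowledge, the optimum over all estimators for dense Ising or Potts data had not been determined.

The two filters we use are due to Ledoit and Péché (2011), who found the best rotation-equivariant estimators of a covariance matrix and of its inverse. For Gaussian data with an invariant prior, the posterior mean is equivariant by symmetry (Bun et al., 2017). Our contribution is optimality when that symmetry is absent, together with the formulas for prediction. The corresponding question in matrix denoising is delicate, and equivariant estimators can be suboptimal there (Semerjian, 2024; Barbier et al., 2025).

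Estimating Ising couplings by inverting the covariance goes back to Kappen and Rodríguez (1998). The similarity of Ising and spherical models at high temperature is classical (Parisi and Potters, 1995). For the SK covariance matrix, a sharp form of it was proved by El Alaoui and Gaitonde (2024).

**Notation:** For $N\times N$ matrices, $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Vectors in $\mathbb R^N$, with $N=rd$, are split into $d$ blocks $x_k\in\mathbb R^r$, and matrices into $r\times r$ blocks $B_{kl}$. Samples carry superscripts. We write $H$ for entropy and $W_p$ for Wasserstein distances, using the Frobenius norm on symmetric matrices. A law is $\kappa$-strongly log-concave if it has a density $e^{-U}$ with $U-\frac\kappa2\|\cdot\|^2$ convex, where $U$ may take the value $+\infty$.

## 2 Setting

Fix a vocabulary $[q]$ and an injective embedding $\phi:[q]\to\mathbb R^r$ such that

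$$\|\phi(\tau)\|^2=r,\qquad \sum_\tau\phi(\tau)=0,\qquad \frac1q\sum_\tau\phi(\tau)\phi(\tau)^\top=I_r .$$

We identify a sequence $\sigma\in[q]^d$ with the vector $x=(\phi(\sigma_1),\dots,\phi(\sigma_d))\in\mathbb R^N$. Let $\mathsf U$ be the uniform law on sequences. The Potts model with symmetric coupling matrix $\Theta$ is

$$\mu_\Theta(dx)=\frac1{Z(\Theta)}\,e^{-x^\top\Theta x/2}\,\mathsf U(dx).\tag{2.1}$$

Let $\beta_0\in(0,1]$ be the largest number such that, for independent uniform tokens $\tau,\tau'$,

$$\mathbb E\,e^{s\,\phi(\tau)\cdot\phi(\tau')}\le e^{rs^2/(2\beta_0^2)}\quad\text{for all } s\in\mathbb R.\tag{2.2}$$

For binary tokens $\phi=\pm1$ we have $\beta_0=1$. For the centered one-hot embedding with $q\ge3$ and $r=q-1$, the inequality of Kearns and Saul (1998) gives $\beta_0^2=\frac{2(q-1)\log(q-1)}{q(q-2)}$.

**Assumption 1.** The matrix $\Theta$ is random, and its law $\Pi$ satisfies the following.

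1. It is invariant under $\Theta\mapsto O\Theta O^\top$ for every orthogonal $O$.
2. It is $\frac N{2\beta^2}$-strongly log-concave, for a fixed $\beta<\beta_0$.
3. The eigenvalues of $\Theta$ lie in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$. Their empirical distribution converges in probability to a law $\nu$ with $\int\theta^{-1}d\nu(\theta)=1$.

**Remark 1.** The second condition is a high-temperature condition. It says that $\Theta$ fluctuates no more than a Gaussian matrix with off-diagonal variance $\beta^2/N$. Since $\|x\|^2=N$, adding a multiple of the identity to $\Theta$ does not change $\mu_\Theta$, and the normalization in the third condition fixes this shift. Section 4 gives examples.

The learner observes $X=(x^1,\dots,x^n)$, drawn independently from $\mu_\Theta$. It is tested on a fresh sequence $x$ from the same model, with tokens $\sigma_1,\dots,\sigma_d$. The optimal masked and next-token losses are

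$$L_{\rm mask}=\inf_p\frac1d\sum_{k}\mathbb E\big[-\log p_k(\sigma_k\mid\sigma_{-k},X)\big]=\frac1d\sum_kH(\sigma_k\mid\sigma_{-k},X),$$

$$L_{\rm next}=\inf_p\frac1d\sum_{k}\mathbb E\big[-\log p_k(\sigma_k\mid\sigma_{<k},X)\big]=\frac1dH(\sigma\mid X).$$

The expectations include $\Theta$. The infima run over all measurable prediction rules, so they include every transformer, however it is trained. All limits are taken as $d\to\infty$ with $n/N\to\alpha\in(0,\infty)$.

**Remark 2.** After averaging over $\Theta$, the positions are exchangeable. Hence $L_{\rm next}$ is also the optimal masked loss averaged over a uniformly distributed number of visible tokens, which is the objective of masked diffusion models.

## 3 Main Results

The results are stated in terms of the sample covariance $\hat\Sigma=\frac1n\sum_ix^i(x^i)^\top$. For $z\in\mathbb C^+$, let $m(z)\in\mathbb C^+$ and the probability measure $\rho$ be defined by

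$$z=-\frac1{m}+\frac1\alpha\int\frac{d\nu(\theta)}{\theta+m},\qquad\int\frac{d\rho(t)}{t-z}=\alpha\,m(z)+\frac{\alpha-1}z .\tag{3.1}$$

Thus $\rho$ is the limiting sample spectrum for the population covariance $\Theta^{-1}$. We use the following classical facts (Marchenko and Pastur, 1967; Silverstein and Choi, 1995).

- The law $\rho$ has compact support in $[0,\infty)$ and mean $\int\theta^{-1}d\nu=1$.
- The function $m$ extends continuously to $\mathbb R\setminus\{0\}$ and is positive on $(-\infty,0)$. On $(0,\infty)$, the density of $\rho$ is $\frac\alpha\pi\operatorname{Im}m$.
- If $\alpha<1$, then $\rho$ has an isolated atom of mass $1-\alpha$ at zero, and $m(0)$ is finite. Otherwise $\rho$ has no atom.

Put $\bar\theta=\int\theta\,d\nu$. On the support of $\rho$, the Ledoit–Péché filters are

$$y(t)=t\,|m(t)|^2,\qquad\vartheta(t)=\frac{1-\alpha}{\alpha t}-2\operatorname{Re}m(t)\qquad(t>0),\tag{3.2}$$

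with $y(0)=\frac{1-\alpha}\alpha m(0)$ and $\vartheta(0)=\frac{\bar\theta}{1-\alpha}-m(0)$ when $\alpha<1$. Both lie in $[\theta_-,\theta_+]$ at $\rho$-almost every point (Lemma B.1). We extend them to functions $[0,\infty)\to[\theta_-,\theta_+]$ that are continuous at $\rho$-almost every point, and set

$$Y=y(\hat\Sigma),\qquad s_\star=\int y\,d\rho-1 .$$

### 3.1 The Optimal Masked and Next-Token Losses

Let $\tau$ be a uniform token and let $\xi\sim\mathcal N(0,I_r)$ be independent of it. Define

$$\mathcal H(s)=H\big(\tau\mid\sqrt s\,\phi(\tau)+\xi\big).$$

For binary tokens, $\mathcal H(s)=\mathbb E\log(1+e^{-2s-2\sqrt s\,\xi})$. Consider the one-layer predictor

$$\hat p_k(\tau)=\frac{e^{\phi(\tau)\cdot h_k}}{\sum_{\tau'}e^{\phi(\tau')\cdot h_k}},\qquad h_k=-\sum_{l\ne k}Y_{kl}\,x_l .\tag{3.3}$$

**Theorem 1 (Optimal masked loss).** Under Assumption 1, for every $\alpha>0$,

$$L_{\rm mask}\longrightarrow\mathcal H(s_\star).$$

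The expected test cross-entropy of the predictor (3.3) has the same limit. Moreover, for each position $k$,

$$\mathbb E\sum_\tau\big|\hat p_k(\tau)-\mathbb P(\sigma_k=\tau\mid\sigma_{-k},X)\big|\to0,$$

and $(\sigma_k,h_k)$ converges in law to $(\tau,\ s_\star\phi(\tau)+\sqrt{s_\star}\,\xi)$.

The proof is in Appendix D. The training set and the context together are worth exactly one Gaussian observation of the hidden token. Its signal-to-noise ratio $s_\star$ depends only on $\alpha$ and $\nu$, and the vocabulary enters only through $\mathcal H$. A learner who knew $\Theta$ would have signal-to-noise ratio $\bar\theta-1$ (Lemma D.1).

**Remark 3.** The predictor matches the Bayes probabilities themselves, so it also yields optimal decisions for accuracy, square error and every other bounded loss. The filter $y$ depends on the prior only through $\rho$, which is the limit of the observed spectrum. Ledoit and Wolf (2020) study its estimation from data.

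**Theorem 2 (Optimal next-token loss).** Under Assumption 1, for every $\alpha>0$,

$$L_{\rm next}\longrightarrow\log q-\frac r2\int\log y\,d\rho .$$

The proof is in Appendix E. One matrix thus governs both tasks: masked prediction through the arithmetic mean of the eigenvalues of $Y$, and next-token prediction through their geometric mean. Theorem 2 is information-theoretic, and we do not claim an efficient algorithm that attains it.

### 3.2 The Posterior of the Couplings

Both theorems rest on a description of the posterior. Define the *spherical model* by replacing $\mathsf U$ in (2.1) with the uniform law $\mathsf U_\circ$ on the sphere of radius $\sqrt N$, and call its partition function $Z_\circ$. The posterior given $X$, and its spherical analogue at a symmetric matrix $S$, are

$$\pi_X(d\Theta)\propto\frac{e^{-\frac n2\operatorname{Tr}\Theta\hat\Sigma}}{Z(\Theta)^n}\,\Pi(d\Theta),\qquad\pi^\circ_S(d\Theta)\propto\frac{e^{-\frac n2\operatorname{Tr}\Theta S}}{Z_\circ(\Theta)^n}\,\Pi(d\Theta).$$

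**Theorem 3 (Posterior and coupling recovery).** Under Assumption 1,

$$\mathbb E\,\mathrm{KL}\big(\pi_X\,\|\,\pi^\circ_{\hat\Sigma}\big)=o(N^2),\qquad\mathbb E\,W_2^2\big(\pi_X,\pi^\circ_{\hat\Sigma}\big)=o(N),\tag{3.4}$$

$$\mathbb E\operatorname{tr}\big(\mathbb E[\Theta\mid X]-\vartheta(\hat\Sigma)\big)^2\to0,\qquad\mathbb E\operatorname{tr}\big(\mathbb E[\Theta^{-1}\mid X]-Y^{-1}\big)^2\to0 .\tag{3.5}$$

In particular, $\vartheta(\hat\Sigma)$ is asymptotically optimal among all estimators $T(X)$ of the couplings, and

$$\inf_T\,\mathbb E\operatorname{tr}(\Theta-T(X))^2\longrightarrow\int\theta^2d\nu-\int\vartheta^2d\rho .$$

The proof is in Appendix C, and its idea is as follows. A direct comparison of the two posteriors would require control of $Z(\Theta)$ on sets of prior probability $e^{-cN^2}$, which the likelihood could amplify. But both posteriors are strongly log-concave. It therefore suffices to compare the gradients of their log-densities under the true posterior. Averaged over the data, the true posterior is the prior. So $\nabla\log Z$ and $\nabla\log Z_\circ$ need only be compared at a typical $\Theta$, where a second-moment calculation is enough.

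## 4 Case Studies

### 4.1 The Sherrington–Kirkpatrick Model and the Potts Glass

Let $J$ be symmetric with independent centered Gaussian entries, of variance $\beta^2/N$ off the diagonal and $2\beta^2/N$ on it. Draw the sequences with weight $e^{x^\top Jx/2}$. For binary tokens this is the SK model, whose high-temperature phase is $\beta<1$. It has the form (2.1) with $\Theta=(1+\beta^2)I-J$. The law $\nu$ is the semicircle law on $[(1-\beta)^2,(1+\beta)^2]$.

**Proposition 1.** Let $0<\beta<\beta_0$ and $a=\alpha\beta^2$. Theorems 1 and 2 and the last assertion of Theorem 3 hold for this model. For $\rho$-almost every $t$, the value $y(t)$ is the largest real root of

$$y\,(y+at-\beta^2)(y+at-1)=a\,(y+at),\tag{4.1}$$

and

$$\vartheta(t)=y(t)+\frac{\beta^2}{y(t)+at}.\tag{4.2}$$

This solves the Bayes-optimal inverse SK problem for every $\beta<1$ and every sample ratio. The last term of (4.2) is not constant in $t$. Hence the best weights for prediction differ from the best estimate of the true couplings, even after a shift by the identity.

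### 4.2 When Is Masked Ridge Regression Optimal?

Take binary tokens. Wortsman et al. (2026) measure a linear predictor $A$ with zero diagonal by its square reconstruction error, whose expectation is $L_{\rm sq}(A)=\frac1d\mathbb E\|x-A^\top x\|^2$. They show that the masked ridge estimator is

$$\hat A_\lambda=I-Q\,[\operatorname{diag}Q]^{-1},\qquad Q=(\hat\Sigma+\lambda I)^{-1}.$$

Up to scale, the predictor (3.3) is the same construction with $Y$ in place of $Q$, namely $A_\star=I-Y[\operatorname{diag}Y]^{-1}$.

**Proposition 2.** Under Assumption 1, and also for the SK model with $\beta<1$, every $\lambda>0$ satisfies

$$\lim L_{\rm sq}(\hat A_\lambda)\ \ge\ \lim L_{\rm sq}(A_\star)=\frac1{1+s_\star}.$$

Equality holds if and only if $\alpha\lambda(\bar\theta-1)=1$ and $\nu$ is the Marchenko–Pastur law with mean $\bar\theta$ and aspect ratio $1-1/\bar\theta$.

For SK data, the inequality is therefore strict at every $\lambda$ and $\alpha$.

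The equality case does occur. Take $\Theta=G^\top G/(P-N)$, with $G$ a $P\times N$ standard Gaussian matrix, conditioned to have its spectrum in a slight enlargement $[\theta_-,\theta_+]$ of the limiting support. Its law is $\frac{P-N-1}{2\theta_+^2}$-strongly log-concave, so Assumption 1 holds when $P/N$ is a large constant. Here $y(t)=(1+\lambda)/(t+\lambda)$, and a rescaled ridge predictor followed by a softmax is optimal among all algorithms. This is the discrete counterpart of the optimality of linear shrinkage under an inverse-Wishart prior (Bun et al., 2017). Both propositions are proved in Appendix F.

## 5 Conclusion

We determined the optimal learning curves of masked and next-token prediction on high-temperature Potts data, and identified a one-layer predictor that attains the masked optimum. Our results do not cover low temperatures or priors that are not log-concave. They give the loss for a single mask and its average over all mask ratios. The loss at each fixed positive mask ratio remains open.

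## References

- A. Abbara, Y. Kabashima, T. Obuchi, Y. Xu (2020). Learning performance in inverse Ising problems with sparse teacher couplings. arXiv:1912.11591.
- M. Aizenman, J. Lebowitz, D. Ruelle (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* 112.
- M. An, H. Huang (2026). Exact theory of next-token prediction. arXiv:2611.40496.
- L. Bachschmid-Romano, M. Opper (2017). A statistical physics approach to learning curves for the inverse Ising problem. arXiv:1705.05403.
- Z. Bai, W. Zhou (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.
- D. Bakry, M. Émery (1985). Diffusions hypercontractives. *Séminaire de Probabilités* XIX.
- J. Barbier, F. Camilli, J. Ko, K. Okajima (2025). Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. *Phys. Rev. X* 15.
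- J. Berg (2017). Statistical mechanics of the inverse Ising problem and the optimal objective function. *J. Stat. Mech.*
- B. Bhattacharya, S. Sen (2016). High temperature asymptotics of orthogonal mean-field spin glasses. *J. Stat. Phys.* 162.
- S. Bobkov, M. Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.
- J. Bun, J.-P. Bouchaud, M. Potters (2017). Cleaning large correlation matrices: tools from random matrix theory. *Phys. Rep.* 666.
- G. Chandrasekaran, A. Klivans (2025). Learning the Sherrington–Kirkpatrick model even at low temperature. *STOC*.
- A. El Alaoui, J. Gaitonde (2024). Bounds on the covariance matrix of the Sherrington–Kirkpatrick model. *Electron. Commun. Probab.* 29.
- F. Elgorni, C. Lucibello (2026). A minimal masked diffusion language model as an associative memory. arXiv:2611.36479.
- H. Kappen, F. Rodríguez (1998). Efficient learning in Boltzmann machines using linear response theory. *Neural Comput.* 10.
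- M. Kearns, L. Saul (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- O. Ledoit, S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.
- O. Ledoit, M. Wolf (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. *Ann. Statist.* 48.
- V. Marchenko, L. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1.
- J. Medina Moreira, L. Bardone, L. Zdeborová (2026). The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578.
- F. Otto, C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- G. Parisi, M. Potters (1995). Mean-field equations for spin models with orthogonal interaction matrices. *J. Phys. A* 28.
- R. Rende, F. Gerace, A. Laio, S. Goldt (2024). Mapping of attention mechanisms to a generalized Potts model. *Phys. Rev. Research* 6.
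- G. Semerjian (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *J. Stat. Phys.* 191.
- J. Silverstein, S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.
- M. Talagrand (2003). *Spin Glasses: A Challenge for Mathematicians.* Springer.
- T. Tulinski, J. Fernandez-de-Cossio-Diaz, S. Cocco, R. Monasson (2026). Replica theory of spherical Boltzmann machine ensembles. arXiv:2604.17936.
- A. Wortsman, F. Gerace, B. Loureiro, Y. M. Lu (2026). A random matrix theory of masked self-supervised regression. arXiv:2601.23208.

## A Preliminaries

Throughout, $K$ denotes constants independent of $N$. A random matrix is *bounded* if its operator norm is at most $K$. We write $\langle\cdot\rangle$ and $\langle\cdot\rangle_\circ$ for averages over independent samples $x,x'$ from the discrete and the spherical model at fixed $\Theta$. We set

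$$\Sigma=\Theta^{-1},\quad C=\langle xx^\top\rangle,\quad C_\circ=\langle xx^\top\rangle_\circ,\quad\Gamma=Z/Z_\circ,\quad\bar y=\int y\,d\rho .$$

The functions $\log Z$ and $\log Z_\circ$ are convex, with gradients $-C/2$ and $-C_\circ/2$. Hence $\pi_X$ and $\pi^\circ_S$ are $\frac N{2\beta^2}$-strongly log-concave.

### A.1 Strongly log-concave measures

Let $\pi$ be $\kappa$-strongly log-concave. We use the following standard inequalities (Bakry and Émery, 1985; Otto and Villani, 2000; Bobkov and Ledoux, 2000). Every 1-Lipschitz function $f$ satisfies

$$\mathbb E_\pi e^{s(f-\mathbb E_\pi f)}\le e^{s^2/(2\kappa)},\qquad\operatorname{Var}_\pi f\le1/\kappa .\tag{A.1}$$

Every law $\pi'$ with a weakly differentiable density with respect to $\pi$ satisfies

$$\frac\kappa2W_2^2(\pi',\pi)\le\mathrm{KL}(\pi'\|\pi)\le\frac1{2\kappa}\,\mathbb E_{\pi'}\Big\|\nabla\log\frac{d\pi'}{d\pi}\Big\|^2 .\tag{A.2}$$

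### A.2 Comparison with the spherical model

Part (a) below is a second-moment calculation in the tradition of Aizenman et al. (1987) and Bhattacharya and Sen (2016). Part (b) adapts the lower-tail argument for the SK partition function in Talagrand (2003).

**Lemma A.1.**

(a) For $p\in\{0,2,4\}$, we have $\mathbb E\|\Gamma\langle x^{\otimes p}\rangle-\langle x^{\otimes p}\rangle_\circ\|^2=o(N^{p/2})$ in the Euclidean tensor norm. In particular, $\Gamma\to1$ in $L^2$.

(b) For large $N$, $\mathbb E|\log\Gamma|\le K$. Moreover, $\mathbb E\operatorname{tr}(C-C_\circ)^2\to0$.

*Proof.* (a) For $x,x'$ on the sphere, put $\zeta=x\cdot x'/\sqrt N$. The matrix $xx^\top+x'x'^\top$ has eigenvalues $N\pm\sqrt N\zeta$, and its other eigenvalues vanish. Let $\theta_1,\theta_2$ be the first two diagonal entries of $\Theta$. By invariance,

$$\mathbb E\big[Z_\circ^{-2}e^{-(x^\top\Theta x+x'^\top\Theta x')/2}\big]=\mathbb E\big[Z_\circ^{-2}e^{-\frac N2(\theta_1+\theta_2)-\frac{\sqrt N\zeta}2(\theta_1-\theta_2)}\big]=:\psi_N(\zeta).$$

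The function $\log\psi_N$ is even. Its second derivative is $\frac N4\operatorname{Var}(\theta_1-\theta_2)$, where the variance is taken under $\Pi$ reweighted by the integrand. The integrand is log-concave in $\Theta$, so (A.1) gives

$$0\le(\log\psi_N)''\le\frac N4\cdot2\cdot\frac{2\beta^2}N=\beta^2 .$$

Thus $\psi_N$ is smallest at zero. Its average over $x,x'\sim\mathsf U_\circ$ equals one, so $\psi_N(0)\le1$. It follows that

$$\psi_N(\zeta)\le e^{\beta^2\zeta^2/2},\qquad|\psi_N'(\zeta)|\le|\zeta|\,e^{\beta^2\zeta^2/2}.\tag{A.3}$$

Let $\zeta_\bullet$ and $\zeta_\circ$ have the laws of $\zeta$ under $\mathsf U^{\otimes2}$ and $\mathsf U_\circ^{\otimes2}$. Under $\mathsf U\otimes\mathsf U_\circ$, the law of $\zeta$ is again that of $\zeta_\circ$. Expanding the square therefore gives

$$\mathbb E\|\Gamma\langle x^{\otimes p}\rangle-\langle x^{\otimes p}\rangle_\circ\|^2=N^{p/2}\big(\mathbb E[\zeta_\bullet^p\psi_N(\zeta_\bullet)]-\mathbb E[\zeta_\circ^p\psi_N(\zeta_\circ)]\big).$$

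Both overlaps converge in law to $\mathcal N(0,1)$. Both are sub-Gaussian with variance proxy at most $\beta_0^{-2}$: the first by (2.2), and the second with proxy one. By (A.3), the functions $\zeta^p\psi_N(\zeta)$ are uniformly Lipschitz on compact sets. They are uniformly integrable because $\beta<\beta_0$. So the difference of expectations tends to zero.

(b) Choose $\eta>0$ with $\beta^2+2\eta<\beta_0^2$. By (A.3), both $T=\Gamma^2\langle e^{\eta\zeta^2}\rangle$ and $\langle e^{\eta\zeta^2}\rangle_\circ$ have bounded expectation. Since $\operatorname{tr}C^2=\langle\zeta^2\rangle$, and likewise for $C_\circ$, Jensen's inequality gives

$$\mathbb E\,e^{\eta\operatorname{tr}C_\circ^2}\le K,\qquad\eta\operatorname{tr}C^2\le\log T+2\log(1/\Gamma).\tag{A.4}$$

Hence, for a large constant $K_0$ and large $N$, the set $\mathcal A=\{\Gamma\ge\frac12,\ \operatorname{tr}C^2\le K_0\}$ has probability at least $\frac12$. Use the convexity of $\log Z$ at a point of $\mathcal A$, and that of $\log Z_\circ$ at $\Theta$. This gives

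$$\log\frac1{\Gamma(\Theta)}\le\log2+\frac12\Big(\sqrt{K_0}+\sqrt{\operatorname{tr}C_\circ(\Theta)^2}\Big)\sqrt N\operatorname{dist}(\Theta,\mathcal A).$$

By (A.1), all moments of $\sqrt N\operatorname{dist}(\Theta,\mathcal A)$ are bounded. So the positive part of $\log(1/\Gamma)$ is bounded in $L^2$. Together with $\log\Gamma\le\Gamma$, this proves the first claim.

By (A.4), $\operatorname{tr}C^2$ and $\operatorname{tr}C_\circ^2$ are now bounded in $L^2$. Since $C-C_\circ=(\Gamma C-C_\circ)+(1-\Gamma)C$, part (a) gives $\operatorname{tr}(C-C_\circ)^2\to0$ in probability. Uniform integrability completes the proof. ∎

### A.3 Concentration of quadratic forms

**Lemma A.2.** Let $F_B(x)=(N^{-1}x^\top Bx-\operatorname{tr}B\Sigma)^2$. Then $\mathbb E\sup_{\|B\|_{\rm op}\le1}\langle F_B\rangle\to0$, and the same holds for $\langle\cdot\rangle_\circ$.

*Proof.* Since $F_B\le K$, convergence in probability suffices.

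We begin with the sphere. Fix $\delta\in(0,1)$ and $\varepsilon\le\delta/2$. With probability tending to one, $|\operatorname{tr}\Sigma-1|\le\varepsilon/2$. Fix such a $\Theta$, draw $w\sim\mathcal N(0,\Sigma)$, and write $w=\varrho x$ with $\|x\|^2=N$. The event $|\varrho^2-1|\le\varepsilon$ has probability at least $\frac12$ for large $N$.

Given $\varrho$ in this event, the density of $x$ is proportional to $e^{-\varrho^2x^\top\Theta x/2}$. It is therefore at least $e^{-\varepsilon\theta_+N}$ times the density of the spherical model. By concentration of Gaussian quadratic forms,

$$\langle\mathbf 1\{F_B>\delta^2\}\rangle_\circ\le2e^{\varepsilon\theta_+N}\,\mathbb P\big(|N^{-1}w^\top Bw-\operatorname{tr}B\Sigma|>\delta/2\big)\le4e^{(\varepsilon\theta_+-c\delta^2)N},$$

where $c>0$ depends only on $\theta_-$. Taking $\varepsilon$ small proves the spherical case.

For the discrete model, expand $F_B$ as a polynomial in $x$ and use $\|B\|_F\le\sqrt N$:

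$$|\Gamma\langle F_B\rangle-\langle F_B\rangle_\circ|\le K\sum_{p=0,2,4}N^{-p/4}\,\|\Gamma\langle x^{\otimes p}\rangle-\langle x^{\otimes p}\rangle_\circ\| .$$

Lemma A.1(a) concludes the proof. ∎

Because of the supremum, the lemma applies when $B$ depends on $\Theta$ and on the other samples. Everything in Appendices B and C holds both for discrete and for spherical data.

## B The Spectrum of the Sample Covariance

The next lemma adapts the arguments of Bai and Zhou (2008) and Ledoit and Péché (2011) to our data.

**Lemma B.1.** The functions (3.2) lie in $[\theta_-,\theta_+]$ at $\rho$-almost every point. Let $f$ be bounded on $[0,\infty)$ and continuous at $\rho$-almost every point. Then, in probability,

(a) $\operatorname{tr}f(\hat\Sigma)\to\int f\,d\rho$, $\ \operatorname{tr}\Sigma f(\hat\Sigma)\to\int(f/y)\,d\rho$, and $\operatorname{tr}\Theta f(\hat\Sigma)\to\int f\vartheta\,d\rho$;

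(b) $f(\hat\Sigma)_{kk}\to\big(\int f\,d\rho\big)I_r$ for each $k$;

(c) $N^{-1}(x^i)^\top f(\hat\Sigma)x^i\to\int tf(t)\,d\rho(t)$ for each $i$.

*Proof.* Each statement asserts weak convergence of a random measure. So it suffices to treat $f(t)=(t+\lambda)^{-1}$ for $\lambda>0$ and to identify the limits.

**A deterministic equivalent.** Let $Q=(\hat\Sigma+\lambda I)^{-1}$, and let $Q_i$ be the same resolvent with the $i$th term of $\hat\Sigma$ removed. With $\chi_i=\frac1n(x^i)^\top Q_ix^i$,

$$Qx^i=\frac{Q_ix^i}{1+\chi_i},\qquad Q_i-Q=\frac{Q_ix^i(x^i)^\top Q_i}{n(1+\chi_i)}.\tag{B.1}$$

For bounded $B$, removing one sample changes $\operatorname{tr}BQ$ by $O(1/N)$. The Efron–Stein inequality and Lemma A.2 then give $\chi_i-\chi\to0$, where $\chi=\mathbb E[\frac1n\operatorname{Tr}\Sigma Q\mid\Theta]$. For bounded $B=B(\Theta)$, Lemma A.2 also gives

$$\operatorname{tr}B-\lambda\operatorname{tr}BQ=\frac1{nN}\sum_i\frac{(x^i)^\top BQ_ix^i}{1+\chi_i}=\frac{\operatorname{tr}\Sigma BQ}{1+\chi}+o_P(1).$$

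Replace $B$ by $(\lambda I+\Sigma/(1+\chi))^{-1}B$, and set $\tilde m=1/(\lambda(1+\chi))$. We obtain

$$\operatorname{tr}BQ=\lambda^{-1}\operatorname{tr}B(I+\tilde m\Sigma)^{-1}+o_P(1).$$

The choice $B=\Sigma$ yields

$$1=\lambda\tilde m+\frac1\alpha\int\frac{\tilde m}{\theta+\tilde m}\,d\nu+o_P(1).$$

The right side is increasing in $\tilde m$ with slope at least $\lambda$. Comparing with (3.1) gives $\tilde m\to m(-\lambda)$. Thus

$$\operatorname{tr}B(Q-\bar Q)\to0,\qquad\bar Q=\lambda^{-1}(I+m(-\lambda)\Sigma)^{-1}.\tag{B.2}$$

**(a)** Take $B=I,\Sigma,\Theta$ in (B.2) and use (3.1). The three limiting measures have Stieltjes transforms

$$\alpha m+\frac{\alpha-1}z,\qquad-\alpha\Big(1+\frac1{zm}\Big),\qquad-\frac{\bar\theta}z-m\Big(\alpha m+\frac{\alpha-1}z\Big).\tag{B.3}$$

The first measure is $\rho$. Since $\theta_-I\preceq\Theta\preceq\theta_+I$, the other two have densities with respect to $\rho$, with values in $[\theta_+^{-1},\theta_-^{-1}]$ and $[\theta_-,\theta_+]$. At points $t>0$ with $\operatorname{Im}m(t)>0$, the ratios of imaginary parts in (B.3) are $1/y(t)$ and $\vartheta(t)$. When $\alpha<1$, the residues at zero give the stated values there.

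**(b)** Apply Lemma A.2 to $B=Q_i\operatorname{diag}(\epsilon)Q_i$, and average over independent signs $\epsilon_1,\dots,\epsilon_N$. This gives $\mathbb E\|Q_ix^i\|_{\ell^4}^4=o(N^2)$. By Efron–Stein and (B.1),

$$\sum_k\mathbb E\|Q_{kk}-\mathbb E[Q_{kk}\mid\Theta]\|_F^2\le\frac r{n^2}\sum_i\mathbb E\|Q_ix^i\|^4_{\ell^4}=o(N).$$

Let $D_k=\mathbb E[Q_{kk}\mid\Theta]-\bar Q_{kk}$. Apply (B.2) to the block-diagonal matrix with blocks $D_k/\|D_k\|_F$, where $0/0=0$. It gives $\frac1d\sum_k\mathbb E\|D_k\|_F\to0$. Orthogonal invariance gives $\bar Q_{kk}-(\operatorname{tr}\bar Q)I_r\to0$. The claim follows by exchangeability of the positions.

**(c)** By (B.1), $N^{-1}(x^i)^\top Qx^i=\frac nN\chi_i/(1+\chi_i)$, which converges to a constant. Its expectation is $\mathbb E\operatorname{tr}\hat\Sigma Q$, which tends to $\int\frac t{t+\lambda}\,d\rho$. ∎

Fix $M$ to the right of the support of $\rho$. The empirical spectral law $\hat\rho$ of $\hat\Sigma$ has mean one, as does $\rho$. Weak convergence therefore implies

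$$\mathbb E\operatorname{tr}\hat\Sigma\,\mathbf 1\{\hat\Sigma\ge M\}\to0,\qquad\mathbb E\,W_1(\hat\rho,\rho)\to0 .\tag{B.4}$$

Part (a) with $f=1$ gives $\int y^{-1}d\rho=1$. Hence $s_\star\ge0$ by Jensen's inequality.

## C The Posterior – Proof of Theorem 3

### C.1 Comparison of the two posteriors

We have $\nabla\log(d\pi_X/d\pi^\circ_{\hat\Sigma})=\frac n2(C-C_\circ)$, which depends only on $\Theta$. Averaging $\pi_X$ over $X$ returns $\Pi$. So (A.2) and Lemma A.1(b) give

$$\mathbb E\,\mathrm{KL}(\pi_X\|\pi^\circ_{\hat\Sigma})\le\frac{\beta^2n^2}4\,\mathbb E\operatorname{tr}(C-C_\circ)^2=o(N^2).$$

The first inequality in (A.2) completes the proof of (3.4). The same two inequalities show that

$$W_2(\pi^\circ_S,\pi^\circ_{S'})\le\frac{n\beta^2}N\|S-S'\|_F .\tag{C.1}$$

### C.2 Approximate invariance and posterior means

Fix $\eta>0$ and partition $[0,M)$ into intervals of positive length at most $\eta$. Let $I_1,I_2,\dots$ be those with $\rho_b=\rho(I_b)>0$. Let $P_b=\mathbf 1_{I_b}(\hat\Sigma)$ and $P_\perp=I-\sum_bP_b$. By Lemma B.1 and (B.4),

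$$\operatorname{tr}P_b\to\rho_b,\qquad\operatorname{tr}P_\perp\to0,\qquad\operatorname{tr}P_\perp\hat\Sigma\to0 .$$

Let $O$ act by independent Haar orthogonal maps on the ranges of the $P_b$, and as the identity on the range of $P_\perp$. Then $\|O\hat\Sigma O^\top-\hat\Sigma\|_F\le\eta\sqrt N$. Conjugation by $O$ maps $\pi^\circ_S$ to $\pi^\circ_{OSO^\top}$. For each value of $O$, the triangle inequality and (C.1) therefore give

$$W_2(\pi_X,\,O\pi_XO^\top)\le2W_2(\pi_X,\pi^\circ_{\hat\Sigma})+K\eta\sqrt N .$$

Draw $O$ first, and then couple these two laws optimally. We obtain a triple $(\Theta,\Theta',O)$ whose conditional law given $X$ depends only on $\hat\Sigma$. Given $X$, each of $\Theta$ and $\Theta'$ has law $\pi_X$ and is independent of $O$. Moreover,

$$\limsup\mathbb E\operatorname{tr}(\Theta-O\Theta'O^\top)^2\le K\eta^2,\tag{C.2}$$

with $K$ independent of $\eta$.

The average of $O\Theta'O^\top$ over $O$ is $D+P_\perp\Theta'P_\perp$, where

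$$D=\sum_b\frac{\operatorname{tr}P_b\Theta'}{\operatorname{tr}P_b}\,P_b\tag{C.3}$$

and terms with $P_b=0$ are omitted. The pair $(\Theta',X)$ has the law of $(\Theta,X)$. By Lemma B.1(a), the $b$th coefficient in (C.3) converges to the $\rho$-average $\vartheta_b$ of $\vartheta$ over $I_b$. As $\eta\to0$, the step function $\sum_b\vartheta_b\mathbf 1_{I_b}$ converges to $\vartheta$ in $L^2(\rho)$.

Now condition on $X$ in (C.2), apply Jensen's inequality, and let $N\to\infty$ and then $\eta\to0$. This proves the first limit in (3.5). The second follows in the same way, because inversion commutes with conjugation and is $\theta_-^{-2}$-Lipschitz on the support of $\Pi$. The last assertion of Theorem 3 follows because the posterior mean minimizes the mean-square error. ∎

### C.3 Adding the test sequence

Let $X_+=(X,x)$, let $\hat\Sigma_+$ be its sample covariance, and put

$$\hat\Theta_+=\mathbb E[\Theta\mid X_+],\qquad v=\hat\Theta_+x .$$

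The results above apply to these $n+1$ samples. Let $G$ be a bounded symmetric matrix whose conditional law given $X_+$ depends only on $\hat\Sigma_+$. Exchangeability of the samples and (B.4) give

$$N^{-1}\mathbb E\|Gx\|^2=\mathbb E\operatorname{tr}G^2\hat\Sigma_+\le M\,\mathbb E\operatorname{tr}G^2+o(1).\tag{C.4}$$

The next lemma explains why prediction uses $y$ rather than $\vartheta$. The matrix $Y$ is still computed from $X$ alone.

**Lemma C.1.** We have $N^{-1}\mathbb E\|v-Yx\|^2\to0$ and $\int t\,\vartheta(t)^2d\rho(t)=\bar y$.

*Proof.* By (3.5) and (C.4),

$$N^{-1}\mathbb E\|v-\vartheta(\hat\Sigma_+)x\|^2\to0 .\tag{C.5}$$

Linear combinations of the functions $(t+\lambda)^{-1}$ are dense in $L^2(t\,d\rho)$. By (B.1), a resolvent of $\hat\Sigma_+$ applied to $x$ equals an $X$-measurable resolvent applied to $x$, times a bounded scalar that converges to a constant. Combine these facts with Lemma B.1(c). For each $\varepsilon>0$, we get a bounded $X$-measurable matrix $B$ such that

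$$\limsup N^{-1}\mathbb E\|v-Bx\|^2\le\varepsilon .$$

Next, let $B'$ be any bounded $X$-measurable matrix. The tower property, Lemma A.2 and (3.5) give

$$N^{-1}\mathbb E[(v-Yx)\cdot B'x]=N^{-1}\mathbb E[x^\top(\Theta-Y)B'x]=\mathbb E\operatorname{tr}B'\big(I-\mathbb E[\Sigma\mid X]\,Y\big)+o(1)\to0 .$$

Take $B'=B-Y$. Then

$$N^{-1}\mathbb E\|v-Yx\|^2=N^{-1}\mathbb E[(v-Yx)\cdot(v-Bx)]+o(1).$$

By Cauchy–Schwarz, the limit superior is at most $\varepsilon$. This proves the first claim.

Finally, (C.5) and Lemma B.1(c) give $N^{-1}\mathbb E\|v\|^2\to\int t\vartheta^2d\rho$. By the first claim, the same quantity equals $\mathbb E\operatorname{tr}Y^2\Sigma+o(1)$, which tends to $\bar y$. ∎

## D Masked Prediction – Proof of Theorem 1

By exchangeability, we may take $k$ uniform on $[d]$ and independent of everything else. We first find the law of the local field $(\Theta x)_k$, and then its posterior law. Deconvolving the two gives the theorem.

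### D.1 The law of the local field

**Lemma D.1.** The pair $(\sigma_k,(\Theta x)_k)$ converges in law to $(\tau,\ \phi(\tau)+\sqrt{\bar\theta-1}\,\xi)$.

*Proof.* Reweight the law of $(\Theta,x)$ by $\Gamma$. The result is

$$\mathbb Q(d\Theta,dx)=Z_\circ(\Theta)^{-1}e^{-x^\top\Theta x/2}\,\Pi(d\Theta)\,\mathsf U(dx).$$

By invariance, $\mathbb Q$ is a probability measure under which $x\sim\mathsf U$. By Lemma A.1(a), its total variation distance from the true law tends to zero.

Under $\mathbb Q$, the law of $\Theta$ given $x$ is invariant under all orthogonal maps that fix $x$. Hence

$$\Theta x=c_1x+c_2\sqrt N\,w,$$

where $c_2\ge0$ and, given $(x,c_1,c_2)$, the vector $w$ is uniform on the unit sphere of $x^\perp$. Lemma A.2 with $B=\Theta$ and $B=\Theta^2$ gives $c_1\to1$ and $c_1^2+c_2^2\to\bar\theta$. Since $\|x_k\|^2=r$, the block $\sqrt Nw_k$ converges in law to $\mathcal N(0,I_r)$, uniformly in $x$. ∎

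### D.2 The posterior of the local field

**Lemma D.2.** Let $\omega=\bar\theta-\bar y$. For every $\delta\in\mathbb R^r$, in probability,

$$\mathbb E\big[e^{\mathrm i\,\delta\cdot(\Theta x-v)_k}\,\big|\,X_+,k\big]\to e^{-\omega\|\delta\|^2/2}.$$

*Proof.* Assume $\delta\ne0$, and let $\Delta\in\mathbb R^N$ equal $\delta$ on block $k$ and zero elsewhere. Apply the construction of Appendix C.2 to $X_+$, and set

$$B=(I-P_\perp)\Theta'(I-P_\perp)-D .$$

This matrix is bounded. It satisfies $BP_\perp=0$, and $\operatorname{Tr}P_bB=0$ for every $b$.

**Step 1: reduction to a Haar average.** The matrix $D$ commutes with $O$, and $\operatorname{tr}P_\perp\to0$. By (C.2), (C.3) and (3.5), the bounded matrix $G=\Theta-\hat\Theta_+-OBO^\top$ satisfies

$$\lim_{\eta\to0}\limsup_N\mathbb E\operatorname{tr}G^2=0 .$$

By (C.4), the same holds for $\mathbb E\|(Gx)_k\|^2=d^{-1}\mathbb E\|Gx\|^2$. So it suffices to study $\Delta^\top OBO^\top x$.

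**Step 2: Gaussianity.** Let $t_b$ be the $\rho$-average of $t$ over $I_b$. Lemma B.1 gives

$$\|P_b\Delta\|^2\to\rho_b\|\delta\|^2,\qquad N^{-1}\|P_bx\|^2\to\rho_bt_b .$$

Also $\Delta^\top P_bx=O_P(1)$, because $\mathbb E\|(P_bx)_k\|^2\le r$.

Condition on $(X_+,k,\Theta')$, so that only $O$ is random, and put $g=O^\top\Delta$. The vectors $P_bg$ are independent and uniform on spheres whose dimensions are of order $N$. Bounded quadratic forms in these vectors have variance $O(1/N)$. Computing their means gives

$$g^\top BP_bg\to0,\qquad\|P_bBg\|^2-\|\delta\|^2\operatorname{tr}P_bB^2\to0 .\tag{D.1}$$

Given $g$ as well, we can write

$$P_bO^\top x=\frac{\Delta^\top P_bx}{\|P_b\Delta\|^2}\,P_bg+w_b .$$

The $w_b$ are independent, and $w_b$ is uniform on a sphere in $\operatorname{range}(P_b)\cap(P_bg)^\perp$. Its squared radius, divided by the dimension of that subspace, tends to $t_b$. The first limit in (D.1) yields

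$$\Delta^\top OBO^\top x=\sum_b(Bg)\cdot w_b+o_P(1).$$

One-dimensional projections of high-dimensional spheres are asymptotically Gaussian. By (D.1), the conditional expectation of $e^{\mathrm i\Delta^\top OBO^\top x}$ is therefore

$$\exp\Big(-\frac{\|\delta\|^2}2\sum_bt_b\operatorname{tr}P_bB^2\Big)+o_P(1).$$

**Step 3: the variance.** We have $\operatorname{tr}P_bB^2=\operatorname{tr}P_b\Theta'^2-\rho_b\vartheta_b^2+o_P(1)$. Hence

$$\sum_bt_b\operatorname{tr}P_bB^2=\operatorname{tr}\hat\Sigma_+\Theta'^2-\sum_b\rho_bt_b\vartheta_b^2+O(\eta)+o_P(1).$$

The pair $(\Theta',X_+)$ has the law of $(\Theta,X_+)$, so the first term tends to $\bar\theta$ by Lemma A.2. As $\eta\to0$, the second sum tends to $\int t\vartheta^2d\rho$, which equals $\bar y$ by Lemma C.1. ∎

### D.3 The Bayes predictor

Fix a token $\tau'$ and put $\delta=\phi(\tau')-\phi(\sigma_k)$, which takes finitely many values. Replacing $\sigma_k$ by $\tau'$ changes $x^\top\Theta x/2$ by

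$$\ell=\delta\cdot(\Theta x)_k+\tfrac12\delta^\top\Theta_{kk}\delta .$$

Write $p_k^\star=\mathbb P(\sigma_k=\cdot\mid\sigma_{-k},X)$. Bayes' rule gives the exact identity

$$\frac{p^\star_k(\tau')}{p^\star_k(\sigma_k)}=\mathbb E[e^{-\ell}\mid X_+,k].$$

By orthogonal invariance, $\Theta_{kk}\to\bar\theta I_r$ in $L^2$. By Lemma D.2, the centered posterior law of $\ell$ then converges weakly, in probability, to $\mathcal N(0,\omega\|\delta\|^2)$. The function $\ell$ is $K\sqrt N$-Lipschitz in $\Theta$. By (A.1), these laws are uniformly sub-Gaussian, so their exponential moments also converge. Therefore

$$\log\frac{p^\star_k(\tau')}{p^\star_k(\sigma_k)}=-\delta\cdot v_k-\frac{\bar\theta-\omega}2\|\delta\|^2+o_P(1)=\delta\cdot(\bar y\,x_k-v_k)+o_P(1).$$

The last step uses $\|\delta\|^2=-2\delta\cdot x_k$, which holds because all embeddings have the same norm. By Lemmas B.1(b) and C.1,

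$$h_k=Y_{kk}x_k-(Yx)_k=\bar y\,x_k-v_k+o_P(1).\tag{D.2}$$

So $p_k^\star$ and $\hat p_k$ have the same log-odds up to $o_P(1)$. This proves $\mathbb E\sum_\tau|\hat p_k(\tau)-p^\star_k(\tau)|\to0$.

### D.4 The value of the loss

Both $\sigma_k$ and $v_k$ are functions of $(X_+,k)$. For fixed $\tau'$ and $\delta$, Lemma D.2 gives

$$\mathbb E\big[\mathbf 1_{\sigma_k=\tau'}e^{\mathrm i\delta\cdot(\Theta x)_k}\big]=e^{-\omega\|\delta\|^2/2}\,\mathbb E\big[\mathbf 1_{\sigma_k=\tau'}e^{\mathrm i\delta\cdot v_k}\big]+o(1).$$

Lemma D.1 gives the limit of the left side. Since $\bar\theta-1-\omega=s_\star$, the pair $(\sigma_k,v_k)$ converges in law to $(\tau,\phi(\tau)+\sqrt{s_\star}\,\xi)$. By (D.2), the pair $(\sigma_k,h_k)$ converges in law to $(\tau,h)$, where $h=s_\star\phi(\tau)+\sqrt{s_\star}\,\xi$.

In this limiting channel, the conditional law of $\tau$ given $h$ is exactly the softmax in (3.3). The loss $L_{\rm mask}$ is the expected entropy of $p_k^\star$, and entropy is bounded and continuous on the simplex. Hence $L_{\rm mask}\to\mathcal H(s_\star)$.

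Finally, $-\log\hat p_k(\sigma_k)\le\log q+2\sqrt r\,\|h_k\|$ and $\mathbb E\|h_k\|^2\le K$. By uniform integrability, the expected loss of $\hat p_k$ has the same limit. ∎

## E Next-Token Prediction – Proof of Theorem 2

Let $\mathcal D_n=\mathbb E\,\mathrm{KL}(\operatorname{Law}(x\mid X)\,\|\,\mathsf U)$, so that $L_{\rm next}=\log q-\mathcal D_n/d$. Define $\mathcal D_n^\circ$ in the same way for spherical data and $\mathsf U_\circ$. We must show that

$$\mathcal D_n/N\to\mathfrak d(\alpha):=\tfrac12\int\log y\,d\rho .$$

**Step 1: spherical data.** Given $X$, the density of $x$ with respect to $\mathsf U_\circ$ is $f(x)=\mathbb E[e^{-x^\top\Theta x/2}/Z_\circ\mid X]$. This formula defines $f$ on $\mathbb R^N$, and on the sphere $\nabla\log f(x)=-v$.

Let $w=\varrho x$, where $N\varrho^2\sim\chi^2_N$ is independent of everything else. Given $X$, the density of $w$ with respect to $\mathcal N(0,I)$ is $f(\sqrt Nw/\|w\|)$. Hence

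$$\mathcal D_n^\circ=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(w\mid X)\,\|\,\mathcal N(0,I)\big).$$

With respect to $\mathcal N(0,Y^{-1})$, the log-density of $w$ has gradient

$$\varrho\,(Yx-x)-\varrho^{-1}\Big(v-\frac{x\cdot v}N\,x\Big).$$

Both $\varrho$ and $\varrho^{-1}$ tend to one in $L^2$. So does $x\cdot v/N=\mathbb E[x^\top\Theta x/N\mid X_+]$, by Lemma A.2. By Lemma C.1, this gradient has expected squared norm $o(N)$. Since $Y\succeq\theta_-I$, inequality (A.2) gives

$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(w\mid X)\,\|\,\mathcal N(0,Y^{-1})\big)=o(N).$$

Changing the reference measure, we obtain

$$\mathcal D^\circ_n=\tfrac12\mathbb E\log\det Y-\tfrac12\big(\mathbb E[x^\top Yx]-N\big)+o(N)=N\,\mathfrak d(\alpha)+o(N).$$

The last equality uses Lemmas A.2 and B.1(a). This convergence holds along every sequence with $n/N\to\alpha$, so a diagonal argument shows that $\mathfrak d$ is continuous.

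**Step 2: comparing the totals.** By the chain rule, $\mathcal F_n=\sum_{j<n}\mathcal D_j$ is the divergence of the law of $X$ from $\mathsf U^{\otimes n}$. Thus $\mathcal F_n=\mathbb E\,\Phi(\hat\Sigma)$, where

$$\Phi(S)=\log\int e^{-\frac n2\operatorname{Tr}\Theta S}Z(\Theta)^{-n}\,\Pi(d\Theta).$$

Define $\Phi_\circ$ and $\mathcal F_n^\circ$ likewise for the spherical model. From the definitions,

$$\mathrm{KL}(\pi_X\|\pi^\circ_{\hat\Sigma})=-n\,\mathbb E[\log\Gamma\mid X]+\Phi_\circ(\hat\Sigma)-\Phi(\hat\Sigma).$$

By (3.4) and Lemma A.1(b), $\mathcal F_n=\mathbb E\,\Phi_\circ(\hat\Sigma)+o(N^2)$, where $\hat\Sigma$ is still computed from discrete data.

The function $\Phi_\circ$ depends only on the eigenvalues of its argument. Its gradient has operator norm at most $n\theta_+/2$. It is therefore $\frac12nN\theta_+$-Lipschitz in the empirical spectral law for the distance $W_1$. Since (B.4) holds for both kinds of data, we conclude that

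$$\mathcal F_n=\mathcal F^\circ_n+o(N^2).$$

**Step 3: taking increments.** By convexity of relative entropy, $\mathcal D_j$ and $\mathcal D_j^\circ$ are nondecreasing in $j$. Fix $\varepsilon\in(0,\alpha)$ and let $j=\lfloor\varepsilon N\rfloor$. Then

$$\mathcal D_n\le\frac{\mathcal F_{n+j}-\mathcal F_n}j=\frac{\mathcal F^\circ_{n+j}-\mathcal F^\circ_n}j+o(N)\le\mathcal D^\circ_{n+j}+o(N).$$

In the same way, $\mathcal D_n\ge\mathcal D^\circ_{n-j}-o(N)$. So every limit point of $\mathcal D_n/N$ lies between $\mathfrak d(\alpha-\varepsilon)$ and $\mathfrak d(\alpha+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

## F Proofs for the Case Studies

Let $u=\int(\theta+m)^{-1}d\nu(\theta)$, with $m=m(z)$. Equations (3.1) and (B.3) become

$$zm=\frac{mu}\alpha-1,\qquad\int\frac{d\rho(t)}{t-z}=\frac{mu-1}z,\qquad\int\frac{d\rho(t)}{y(t)(t-z)}=-\frac uz .\tag{F.1}$$

### F.1 Gaussian couplings – Proof of Proposition 1

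Put $\gamma=1+\beta^2$. Condition $J$ on the event $\|J\|_{\rm op}\le2\beta+\varepsilon$, where $0<\varepsilon<(1-\beta)^2$. This event is convex and orthogonally invariant, and its probability tends to one. Since $\int\theta^{-1}d\nu=1$, the conditioned law satisfies Assumption 1.

The conditioning changes the joint law of the couplings and the data by $o(1)$ in total variation. For a finite vocabulary, it then changes every conditional law of a token by $o(1)$ in expectation, and so also every conditional entropy. The cross-entropy of (3.3) and the mean-square errors are uniformly integrable, because $Y$ is bounded and $\|J\|_{\rm op}$ has bounded moments. So the stated limits are the same with and without conditioning.

The quadratic equation for the semicircle law reads

$$mu=p(u):=(1-u)(1-\beta^2u)=1-\gamma u+\beta^2u^2 .$$

Together with (F.1), it gives

$$(u-\alpha z)\,p(u)=\alpha u .\tag{F.2}$$

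Let $z=t>0$ with $\operatorname{Im}m(t)>0$. Then $u=\alpha(t+1/m)$ is not real, so the cubic (F.2) has roots $u$, $\bar u$ and one real root $w$. Taking the ratio of imaginary parts in (F.1) gives $y(t)=\gamma-2\beta^2\operatorname{Re}u$. The three roots sum to $\gamma/\beta^2+\alpha t$, so

$$y(t)=\beta^2w-at .$$

Substituting $w=(y+at)/\beta^2$ in (F.2) gives (4.1).

If $\alpha<1$ and $t=0$, then $u\in(0,1)$ solves $p(u)=\alpha$. Hence $y(0)=(1-\alpha)/u=\gamma-\beta^2u$. This is $\beta^2$ times the larger solution of $p=\alpha$, so it is again the largest root of (4.1).

Finally, (B.3), (F.1) and (F.2) give

$$\int\frac{\gamma-\vartheta(t)}{t-z}\,d\rho=\frac{\beta^2u\,p(u)}z=a\Big(p(u)+\frac uz\Big)=a\int\frac{t-1/y(t)}{t-z}\,d\rho .$$

Thus $\vartheta=\gamma-at+a/y$ at $\rho$-almost every point. By (4.1), $a/y=y+at-\gamma+\beta^2/(y+at)$, and (4.2) follows. ∎

### F.2 Comparison with ridge regression – Proof of Proposition 2

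Let $F=f(\hat\Sigma)$ be either $Y$ or $Q$. Its diagonal is bounded below, since $Y\succeq\theta_-I$ and $Q_{kk}\ge1/(\hat\Sigma_{kk}+\lambda)=1/(1+\lambda)$. The reconstruction errors are thus bounded, so the SK case reduces to Assumption 1 as in Appendix F.1. Lemmas A.2 and B.1 give

$$L_{\rm sq}\big(I-F[\operatorname{diag}F]^{-1}\big)=\mathbb E\operatorname{tr}\big([\operatorname{diag}F]^{-2}F\Sigma F\big)+o(1)\to\frac{\int(f^2/y)\,d\rho}{(\int f\,d\rho)^2}.$$

By Cauchy–Schwarz, the limit is at least $1/\bar y=1/(1+s_\star)$. Equality holds exactly when $f$ is proportional to $y$ at $\rho$-almost every point.

Both $t$ and $1/y$ have $\rho$-mean one. For ridge regression, equality therefore means $1/y(t)=(t+\lambda)/(1+\lambda)$. By (F.1), this is equivalent to

$$-(1+\lambda)u=z+(z+\lambda)(mu-1)\quad\text{for all }z<0 .$$

Eliminating $z$ with the first identity in (F.1) turns this into

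$$\frac m{\alpha\lambda}\,u^2+(1+m)\,u-1=0 .$$

As $z$ varies, $m$ ranges over an interval of positive numbers, and $u$ is the Stieltjes transform of $\nu$ at $-m$. The last equation characterizes the Marchenko–Pastur law with mean $1+1/(\alpha\lambda)$ and aspect ratio $1/(1+\alpha\lambda)$. This is the stated condition. ∎
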